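\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CY}{\mathcal{C}^Y(X)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MTW}{\mathfrak{S}}
\DeclareMathOperator{\LSE}{LSE}
\newcommand{\deferred}[1]{\noindent\emph{Proof.} See Appendix~\ref{#1}.\medskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Deep Generalized Convex Networks:\\ A Classification of All Gates and Optimal Approximation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

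\begin{document}
\maketitle

\begin{abstract}
Deep convex networks are built from operations that preserve convexity. We determine the corresponding operations for generalized convex functions (GCFs). Every nontrivial continuous kernel on compact spaces has a critical temperature $\kappa\in[-\infty,\infty]$. The pointwise operations that preserve its GCFs and commute with adding constants are exactly the suprema of log-sum-exp means of temperature $\kappa$ (Theorem~\ref{thm:main}). For smooth twisted kernels on bi-convex domains, we compute $\kappa$ from the Ma--Trudinger--Wang (MTW) tensor. This gives a dichotomy for networks of such operations. If the weak MTW condition fails, every network collapses to a single max layer, whose gradient error with $n$ units in dimension $d$ is at least of order $n^{-1/d}$. Under the strong MTW condition, two layers attain the optimal rate $n^{-(s-1)/d}$ for regular $C^s$ potentials. Finally, a modified first layer attains this rate for every smooth twisted kernel (Theorem~\ref{thm:rates}). The resulting model is a closed formula and is a GCF for all admissible parameters.
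\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how to build deep models that are generalized convex by construction. Generalized convex functions (GCFs) are suprema of the sections $\Phi(\cdot,y)$ of a kernel, shifted by constants. They are the potentials of optimal transport with cost $-\Phi$, and the indirect utilities of truthful mechanisms with valuation $\Phi$. A model that stays inside this class outputs an optimal map, or a truthful mechanism, at every step of training.

For the inner product, the standard construction is the input convex neural network (ICNN) of \citet{amos2017}. It relies on a large supply of closure rules: maxima, averages and log-sum-exps of convex functions are all convex. For a general kernel, the only evident rules are taking maxima and adding constants. \citet{nehzati2025} shows that the resulting shallow layer $\max_i\{\Phi(x,y^i)-p_i\}$ is a universal approximator and trains it through a log-sum-exp relaxation. That paper leaves open the design of deeper architectures and the question of approximation rates.

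Both questions depend on which other closure rules exist. One might expect each kernel to have its own, with no common description. We show that a single number describes them all. Apart from suprema and constants, a kernel has just one basic operation, a log-sum-exp mean at a temperature $\kappa$ that the kernel determines. In particular, if the maximum can be smoothed by any rule of this kind, then it can be smoothed by log-sum-exp, and the exponentials of the GCFs form a convex cone. No smoothness, twist or finite dimension is needed for this.

When the kernel is smooth, $\kappa$ is a curvature. The tensor that governs the regularity of optimal transport also decides whether depth is useful.

\paragraph{Contributions.}
\begin{itemize}
\setlength{\itemsep}{1pt}
\item A classification of all closed families of monotone, translation-equivariant operations that contain the maximum. They form a single chain (Theorem~\ref{thm:chain}). This determines the gates of every continuous kernel (Theorem~\ref{thm:main}).
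\item An exact formula for $\kappa$ in terms of the MTW tensor (Theorem~\ref{thm:mtw}). The convexity criterion of \citet{fkm2011} is the case $\kappa\le0$.
\item Explicit two-layer models that are exactly generalized convex and approximate regular potentials and their gradients at the optimal rates, for every smooth twisted kernel (Theorem~\ref{thm:rates}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} fixes notation. Section~\ref{sec:method} states the results. Section~\ref{sec:applications} applies them to transport and mechanism design, and Section~\ref{sec:examples} computes $\kappa$ for several kernels. The proofs are in the appendix.

\section{Related Work}\label{sec:related}

Convex architectures include ICNNs and log-sum-exp networks \citep{calafiore2020}. \citet{hertrich2024} prove size lower bounds for ICNNs, and \citet{park2026} treat semiconvex and quasiconvex functions. These architectures start from a given list of closure rules. Our question is what the complete list is.

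For other kernels, there are two main ways to enforce generalized convexity. The first takes a finite maximum of sections \citep{cohen2021,nehzati2025}. The second takes the generalized conjugate of an unconstrained model \citep{rezende2021,micheli2026}. Working on Riemannian manifolds, \citet{micheli2026} show that discrete maps suffer from the curse of dimensionality and that conjugated networks do better on smooth targets. Our Proposition~\ref{prop:lower} is the same quantization obstruction in our setting. Evaluating a conjugate requires the global solution of an inner optimization problem. The models of Theorem~\ref{thm:rates} need none, although we do not treat cut loci.

The MTW tensor was introduced by \citet{mtw2005}. \citet{loeper2009} gave its geometric meaning and showed that $C^1$ GCFs are not dense when the weak MTW condition fails. \citet{kim2010} identified it as a pseudo-Riemannian curvature. The closest result to ours is due to \citet{fkm2011}: for smooth twisted kernels on bi-convex domains, averages of GCFs are GCFs exactly when the tensor is nonnegative. A version of the sufficiency is also in \citet{sei2013}. This settles one operation for smooth kernels, whereas we classify all operations for all continuous kernels. The local-to-global step in our proof of Theorem~\ref{thm:mtw} sharpens the differential inequality method of \citet{kim2010} and \citet{tw2009}. The link between logarithmic costs and exponential concavity is due to \citet{pal2016}, and \citet{wong2022} show that these costs have constant curvature.

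Monotone translation-equivariant functions are known as topical functions. Their representation as suprema of minima appears in \citet{rubinov2001}. Exponential means have classical characterizations through symmetry together with associativity or time consistency \citep{nagumo1930,bohnenblust1940,kupper2009}. Theorem~\ref{thm:chain} assumes no such identity. It is closer in spirit to the theorem of \citet{leshno1993}, which describes what networks can approximate for an arbitrary activation function.

\section{Background}\label{sec:background}

\subsection{Generalized Convexity}

Throughout, $X$ and $Y$ are compact metric spaces and $\Phi:X\times Y\to\R$ is continuous. We exclude the trivial kernels $a(x)+b(y)$. A function $f:X\to\R$ is a GCF if
\[
f(x)=\sup_{y\in Y}\{\Phi(x,y)-g(y)\}
\]
for some $g:Y\to(-\infty,\infty]$. We write $\CY$ for the set of GCFs. The shallow layer with $n$ units and its smoothed version are
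\begin{equation}\label{eq:shallow}
\max_{i\le n}\{\Phi(x,y^i)-p_i\},\qquad\qquad \LSE^\tau_{i\le n}\big(\Phi(x,y^i)-p_i\big),
\end{equation}
where $\LSE^\tau(u)=\tau^{-1}\log\sum_ie^{\tau u_i}$. As in \citet{nehzati2025}, we call $\tau$ the temperature, so high temperature is close to the hard maximum.

\subsection{Smooth Kernels and the MTW Tensor}

We call $\Phi$ \emph{smooth and twisted} if the following hold.
\begin{itemize}
\setlength{\itemsep}{1pt}
\item $X$ and $Y$ are closures of bounded open subsets of $\R^d$, and $\Phi$ extends to a $C^\infty$ function on $\R^d\times\R^d$.
\item The mixed Hessian $\nabla^2_{xy}\Phi$ is invertible on $X\times Y$.
\item The maps $\nabla_x\Phi(x,\cdot)$ on $Y$ and $\nabla_y\Phi(\cdot,y)$ on $X$ are injective, for all $x\in X$ and $y\in Y$.
\end{itemize}
By compactness these maps are then uniformly bi-Lipschitz. The domains are \emph{bi-convex} if all the sets $P_x=\nabla_x\Phi(x,Y)$ and $\nabla_y\Phi(X,y)$ are convex.

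For $p=\nabla_x\Phi(x,y)$, put $A(x,p)=\nabla^2_{xx}\Phi(x,y)$. The MTW tensor, also called the cross-curvature, is
\[
\MTW_{x,p}(\xi,\eta)=\frac{d^2}{dt^2}\Big|_{t=0}\ \xi^\top A(x,p+t\eta)\,\xi .
\]
The \emph{weak MTW condition} requires $\MTW\ge0$ whenever $\xi\cdot\eta=0$. The \emph{strong MTW condition} requires $\MTW>0$ for all such nonzero $\xi,\eta$.

\section{Method: Composing Generalized Convex Functions}\label{sec:method}

\subsection{Classifying the Gates}

A node of a network combines the values of earlier nodes at the same input $x$. We allow it to look at $x$ as well, and we assume no regularity.

\begin{definition}[Gate]
A \emph{gate} for $\Phi$ is a map $F:X\times\R^m\to\R$ with $F(x,u+t\one)=F(x,u)+t$ for all $t\in\R$, such that
\[
f_1,\dots,f_m\in\CY\quad\Longrightarrow\quad F\big(\cdot,f_1(\cdot),\dots,f_m(\cdot)\big)\in\CY .
\]
A \emph{gate network with $n$ units} is a feedforward network of gates, of any size and depth, whose inputs are $n$ sections $\Phi(\cdot,y^i)$.
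\end{definition}

The condition on constants reflects an invariance of the applications. Adding a function $a(x)$ to the kernel changes neither optimal plans nor a buyer's choices, and it adds $a$ to every GCF. The condition says that the gate commutes with this change. It covers the usual ICNN operations when zero is available as an input: ReLU is $\max(u,0)$, softplus is $\LSE^1(u,0)$, and a normalized linear layer is an average.

Call $F:\R^m\to\R$ an \emph{aggregator} if it is nondecreasing in each variable and $F(u+t\one)=F(u)+t$. Aggregators are $1$-Lipschitz in the sup norm. A \emph{closed family} is a set of aggregators, of all arities, that contains the maps $u\mapsto u_i+c$ and $\max(u_1,u_2)$, and is closed under composition and pointwise limits.

\begin{proposition}[Gates are aggregators]\label{prop:gates}
Every gate is independent of $x$ and is an aggregator. The gates of $\Phi$ form a closed family.
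\end{proposition}
\deferred{pf:gates}

It therefore suffices to find all closed families. For a probability vector $w$, define the exponential mean
\[
M_\kappa(u;w)=\frac1\kappa\log\sum_iw_ie^{\kappa u_i}.
\]
We extend it by continuity in $\kappa$. Thus $M_0$ is the weighted average, and $M_\infty$ and $M_{-\infty}$ are the maximum and minimum over the support of $w$.

\begin{definition}
For $\kappa\in[-\infty,\infty]$, let $\A_\kappa$ be the set of aggregators $F$ with the following property. For every $a\in\R^m$ there is a probability vector $w$ such that
\begin{equation}\label{eq:support}
F(a+u)\ge F(a)+M_\kappa(u;w)\qquad\text{for all }u\in\R^m .
\end{equation}
\end{definition}

So a member of $\A_\kappa$ is a supremum of shifted exponential means of temperature $\kappa$. The classes shrink as $\kappa$ grows, and three of them are familiar:
\begin{itemize}
\setlength{\itemsep}{1pt}
\item $\A_{-\infty}$ consists of all aggregators.
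\item $\A_0$ consists of the convex aggregators.
\item $\A_\infty$ consists of the maps $\max_{i\in I}(u_i-c_i)$, for nonempty index sets $I$.
\end{itemize}

\begin{theorem}[Closed families form a chain]\label{thm:chain}
The closed families are exactly the classes $\A_\kappa$ with $\kappa\in[-\infty,\infty]$, and these classes are distinct.
\end{theorem}
\deferred{pf:chain}

The main step is to show that if one member of a closed family violates \eqref{eq:support} at a temperature $k$, even at a single point, then the family contains $M_k$. We prove this with a maximum principle in the weight $w$.

\begin{remark}
The theorem describes the expressive power of an arbitrary aggregator $F$ used as an activation. The limits of networks made of $F$, maxima and biases form the class $\A_\kappa$, for the largest $\kappa$ with $F\in\A_\kappa$.
\end{remark}

Proposition~\ref{prop:gates} and Theorem~\ref{thm:chain} together give our main result.

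\begin{theorem}[Classification of gates]\label{thm:main}
For every kernel $\Phi$ there is a unique $\kappa(\Phi)\in[-\infty,\infty]$ such that the gates of $\Phi$ are exactly the members of $\A_{\kappa(\Phi)}$.
\end{theorem}

We call $\kappa(\Phi)$ the \emph{critical temperature}. It has several concrete descriptions.

\begin{corollary}[Collapse or hidden convexity]\label{cor:equiv}
If $\kappa(\Phi)=\infty$, every gate network with $n$ units equals a shallow layer with at most $n$ units. In general, for $\tau\in(0,\infty)$ the following are equivalent:
\begin{enumerate}
\setlength{\itemsep}{1pt}
\item[(i)] $\tau\ge\kappa(\Phi)$.
\item[(ii)] The set $\{e^{\tau f}:f\in\CY\}$ is a convex cone.
\item[(iii)] Every smoothed layer \eqref{eq:shallow} of temperature $\tau$ is a GCF.
\item[(iv)] The function $\tau^{-1}\log\int e^{\tau\Phi(\cdot,y)}\,d\rho(y)$ is a GCF for every finite positive measure $\rho\neq0$.
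\end{enumerate}
\end{corollary}
\deferred{pf:equiv}

\subsection{Computing the Critical Temperature}

\begin{theorem}[The critical temperature is a curvature]\label{thm:mtw}
If $\Phi$ is smooth and twisted, then
\[
\kappa(\Phi)\ \ge\ \inf\big\{k\in\R:\ \MTW_{x,p}(\xi,\eta)+2k\,(\xi\cdot\eta)^2\ge0\ \text{ for all }x\in X,\ p\in P_x,\ \xi,\eta\in\R^d\big\},
\]
where $\inf\emptyset=\infty$. Equality holds if the domains are bi-convex. In particular, $\kappa(\Phi)=\infty$ if the weak MTW condition fails. On bi-convex domains, $\kappa(\Phi)$ is finite if the strong MTW condition holds.
\end{theorem}
\deferred{pf:mtw}

\begin{remark}
The set $\CY$ is convex exactly when $M_0$ is a gate, that is, when $\kappa\le0$. On bi-convex domains this reads $\MTW\ge0$, the criterion of \citet{fkm2011}. By Corollary~\ref{cor:equiv}, every strong MTW kernel on such domains also has a convex set of potentials, after the change of variable $f\mapsto e^{\tau f}$.
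\end{remark}

\subsection{Approximation Rates}

We now measure what the additional gates are worth. In this subsection $\Phi$ is smooth and twisted, and bi-convexity is not assumed. For real $s>2$, we write $C^s$ for the H\"older class with $\lceil s\rceil-1$ derivatives, the highest of which are H\"older of order $s-\lceil s\rceil+1$.

\begin{definition}[Regular potential]
A \emph{regular $C^s$ potential} is the restriction to $X$ of some $f\in C^s(\R^d)$ for which there are $c_f>0$ and a continuous map $T:X\to\operatorname{int}Y$ with
\begin{equation}\label{eq:regular}
f(x')\ge f(x)+\Phi(x',T(x))-\Phi(x,T(x))+c_f|x'-x|^2\qquad\text{for all }x,x'\in X .
\end{equation}
\end{definition}

This is the analogue of strong convexity for a general kernel; compare \citet{gallouet2022}. The shallow layer gains nothing from the smoothness of such a target.

\begin{proposition}[The shallow layer saturates]\label{prop:lower}
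For every regular $C^s$ potential $f$ there is $c>0$ such that every shallow layer $g$ with $n$ units satisfies
\[
\|f-g\|_\infty\ge c\,n^{-2/d},\qquad\|\nabla f-\nabla g\|_{L^1(X)}\ge c\,n^{-1/d}.
\]
If $\kappa(\Phi)=\infty$, the same holds for every gate network with $n$ units.
\end{proposition}
\deferred{pf:lower}

When $\kappa(\Phi)<\infty$, we can use the two-layer gate network
\begin{equation}\label{eq:plain}
g(x)=\max_i\ \LSE^\tau_j\big(\Phi(x,y^{ij})-p_{ij}\big),\qquad\tau>0,\quad\tau\ge\kappa(\Phi).
\end{equation}
When $\kappa(\Phi)=\infty$, no choice of gates helps, so the first layer has to change. We linearize the sections in $y$ and add a small quadratic term to compensate for the curvature. With $q_y(x)=\nabla_y\Phi(x,y)$, the \emph{stiffened model} is
\begin{equation}\label{eq:stiff}
g(x)=\max_i\Big\{\Phi(x,y^i)+Kr^2|q_{y^i}(x)|^2+\LSE^\tau_j\big(\eta^{ij}\cdot q_{y^i}(x)-p_{ij}\big)\Big\}.
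\end{equation}
In both models, the number of units is the number of pairs $(i,j)$.

\begin{proposition}[The stiffened model is exact]\label{prop:stiff}
There are $K,r_0>0$, depending only on $\Phi$, $X$ and $Y$, such that \eqref{eq:stiff} is a GCF whenever
\[
\tau>0,\qquad0\le r\le r_0,\qquad|\eta^{ij}|\le r,\qquad\overline B(y^i,3r)\subseteq Y .
\]
\end{proposition}
\deferred{pf:stiff}

If $Y$ is convex, both models have a convex parameter space. Both contain the shallow layer, so they are universal approximators for $\CY$. On smooth targets they converge much faster.

\begin{theorem}[Optimal rates with two layers]\label{thm:rates}
Let $\Phi$ be smooth and twisted, and let $f$ be a regular $C^s$ potential with $s>2$. There is $C$ such that for every $n$, some stiffened model $g\in\CY$ with at most $n$ units satisfies
\[
\|f-g\|_\infty\le C\,n^{-s/d},\qquad\|\nabla f-\nabla g\|_{L^\infty(X)}\le C\,n^{-(s-1)/d}.
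\]
If $\kappa(\Phi)<\infty$, a gate network of the form \eqref{eq:plain} satisfies the same bounds.
\end{theorem}
\deferred{pf:rates}

Each inner log-sum-exp is a Gaussian quadrature rule of fixed size. It matches $f$ to high order at one point and falls below $f$ away from that point. The outer maximum then joins the pieces, with no need for a partition of unity.

\begin{remark}
Optimality is meant in the usual sense of nonlinear widths. Regularity survives small $C^2$ perturbations, so the regular potentials contain a $C^s$ ball around $f$. On such a ball, no method with $O(n)$ continuously selected parameters has better exponents, even without a convexity constraint \citep{devore1989}. The constant $C$ depends on $f$, $\Phi$, $s$ and $d$, and we do not claim that it is polynomial in $d$.
\end{remark}

\section{Applications of the Classification}\label{sec:applications}

\subsection{Optimal Transport}

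Let $\Phi$ be smooth and twisted, and let $\mu$ be an absolutely continuous probability measure on the interior of $X$. For every GCF $g$, the map
\[
T_g(x)=\big(\nabla_x\Phi(x,\cdot)\big)^{-1}\big(\nabla g(x)\big)
\]
is optimal for the cost $-\Phi$ between $\mu$ and $(T_g)_\#\mu$ \citep[Theorem 5.10]{villani2009}. Theorem~\ref{thm:rates} therefore approximates the map $T$ of a regular potential, with uniform error $O(n^{-(s-1)/d})$, by maps that are themselves exactly optimal.

The potentials of entropic transport with regularization $1/\tau$ have the form in Corollary~\ref{cor:equiv}(iv). Conversely, any $f$ of that form is the entropic potential of the coupling $e^{\tau(\Phi-f)}\mu\otimes\rho$. So all entropic potentials at regularization $1/\tau$ are GCFs if and only if $\tau\ge\kappa(\Phi)$. Under the strong MTW condition on bi-convex domains, this holds at every sufficiently small regularization. If the weak condition fails, it holds at none.

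\subsection{Mechanism Design}

Let $\Phi(x,y)$ be the value of outcome $y$ to a buyer of type $x$. The GCFs are the indirect utilities of incentive compatible mechanisms with outcomes in $Y$. Training a menu with a softmax replaces its indirect utility by the smoothed layer.

If $\tau\ge\kappa(\Phi)$, every such relaxation is again the indirect utility of an exactly truthful mechanism with outcomes in $Y$. If $\tau<\kappa(\Phi)$, this fails for some menu. When $\kappa(\Phi)=\infty$, it also fails for every other pointwise smoothing of the maximum that commutes with adding constants.

\section{Examples}\label{sec:examples}

Table~\ref{tab:examples} shows that every value of $\kappa$ occurs.

\begin{table}[h]
\centering
\caption{Critical temperatures.}\label{tab:examples}
\begin{tabular}{llc}
\toprule
Kernel $\Phi(x,y)$ & Domains & $\kappa(\Phi)$\\
\midrule
$-\operatorname{dist}(x,y)$ & $X=Y$ & $-\infty$\\
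$x\cdot y$ and $\pm|x-y|^2$ & convex bodies & $0$\\
$\alpha^{-1}\log(1+\alpha\,x\cdot y)$, $\alpha\ne0$ & small balls around $0$ & $\alpha$\\
$-|x-y|^\gamma/\gamma$, $\gamma>1$, $\gamma\ne2$ & disjoint convex bodies, $d\ge2$ & $\infty$\\
$\sum_i\max(y_i-x_i,0)$ & $X=Y=[0,L]^d$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

In the first row, the GCFs are the $1$-Lipschitz functions, and every aggregator preserves them. In the second row $A$ is constant, and in the third $A=-\alpha pp^\top$. The domains are bi-convex in both rows, so Theorem~\ref{thm:mtw} gives the values.

In the fourth row, $A=-|p|^\beta\big(I+(\gamma-2)pp^\top/|p|^2\big)$ with $\beta=(\gamma-2)/(\gamma-1)$. By homogeneity we may take $|p|=1$. Let $\xi\perp\eta$ be unit vectors. For $\gamma<2$, the choice $\eta=p$ gives $\MTW=-\beta(\beta-1)<0$. For $\gamma>2$, the choice $\xi+\eta=\sqrt2\,p$ gives
\[
\MTW=-\beta\Big(\frac\beta2+\frac{(2-\beta)^2}{4(1-\beta)}\Big)<0 .
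\]

The last row is the hinge kernel of Setting~B in \citet{nehzati2025}. Its GCFs are maxima of affine functions with slopes in $\{-1,0\}^d$. The sections at $y=0$ and $y=L\one$ are affine with different slopes. Their log-sum-exp is smooth and not affine, so it is not a GCF at any finite temperature.

\section{Conclusion}\label{sec:conclusion}

One number determines all the gates of a kernel. For smooth twisted kernels on bi-convex domains it is given by the MTW tensor, and it decides whether a gate network can improve on the shallow layer. When it cannot, a stiffened first layer still gives exact generalized convexity at the optimal rates. Natural next questions are the rates for degenerate smooth potentials, the extension of the stiffened model across cut loci, and the training dynamics of the two-layer models.

\appendix
\section{Appendix}

\subsection{Useful Properties of GCFs and Exponential Means}

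We use the following standard facts about GCFs.
\begin{enumerate}
\item[(G1)] $\CY$ is closed under adding constants and under finite-valued suprema. It is closed under uniform limits, since $f=\sup_n(f_n-\|f_n-f\|_\infty)$ when $f_n\to f$ uniformly.
\item[(G2)] For a GCF $f$, the difference $f(x)-f(x')$ lies between the minimum and the maximum over $y$ of $\Phi(x,y)-\Phi(x',y)$. So GCFs are continuous and have uniformly bounded oscillation.
\item[(G3)] A function $f$ is a GCF if and only if it has a supporting section at every $x$. This means that $f-\Phi(\cdot,y)$ is minimal at $x$ for some $y\in Y$. Indeed, for a GCF one may take $g=\max_x\{\Phi(x,\cdot)-f(x)\}$, which is continuous, so the supremum over $y$ is attained.
\end{enumerate}
The exponential means have the following properties.
\begin{enumerate}
\item[(M1)] $M_k(u;w)$ is continuous and nondecreasing in $k\in[-\infty,\infty]$. It is strictly increasing in $k$ unless $u$ is constant on the support of $w$. For finite $k$ it is continuous in $w$.
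\item[(M2)] For finite $k$, we have $M_k(a+u;w)=M_k(a;w)+M_k(u;w')$, where $w'_i\propto w_ie^{ka_i}$.
\item[(M3)] A composition of means $M_k$ is a mean $M_k$. Every mean $M_k$ is a composition of binary ones.
\end{enumerate}
Two consequences are used repeatedly.
\begin{enumerate}
\item[(C1)] A closed family is closed under finite-valued suprema. Its members are $1$-Lipschitz, so such a supremum is a limit of finite maxima.
\item[(C2)] An aggregator $F$ is a gate as soon as it maps shifted sections to GCFs. By monotonicity and (G3), $F(f_1,\dots,f_m)$ is the supremum of $F(\sigma_1,\dots,\sigma_m)$ over shifted sections $\sigma_i\le f_i$.
\end{enumerate}

\subsection{Proofs}

\subsubsection{Proof of Proposition~\ref{prop:gates} (Gates are aggregators)}\label{pf:gates}

Fix $u\in\R^m$. Applying the gate to $f+u_1,\dots,f+u_m$ shows that $f+F(\cdot,u)$ is a GCF whenever $f$ is. By induction, $f+nF(\cdot,u)$ is a GCF for every $n$. The oscillations are bounded by (G2), so $F(\cdot,u)$ is constant. We now write $F(u)$.

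Since the kernel is not trivial, there are $x,x'$ for which $y\mapsto\Phi(x,y)-\Phi(x',y)$ has a minimum $\alpha$ and a maximum $\beta>\alpha$. Let $\sigma_\alpha$ and $\sigma_\beta$ be sections that attain them. As $t$ ranges over $\R$, the GCFs $f=\max(\sigma_\alpha+t,\sigma_\beta)$ realize every value of $f(x)-f(x')$ in $[\alpha,\beta]$. Hence, for $\delta\in[0,\beta-\alpha]^m$, there are GCFs $f_i$ with $f_i(x')=u_i$ and $f_i(x)=u_i+\alpha+\delta_i$. Applying (G2) to $F(f_1,\dots,f_m)$ gives
\[
F(u+\delta)+\alpha-F(u)\ge\alpha .
\]
So $F$ is nondecreasing.

By (G1), shifted coordinates and maxima are gates. Compositions of gates are gates by definition. A pointwise limit of aggregators is an aggregator, and the convergence is locally uniform. Since GCFs are bounded, (G1) shows that a pointwise limit of gates is a gate. \qed

\subsubsection{Proof of Theorem~\ref{thm:chain} (Closed families form a chain)}\label{pf:chain}

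In the next two lemmas, logarithms and exponentials of vectors act coordinatewise.

\begin{lemma}\label{lem:peak}
Let $k\in\R\setminus\{0\}$, and let $F$ be an aggregator outside $\A_k$. There are $a,z\in\R^m$ and $t_0>0$ such that
\begin{equation}\label{eq:peak}
F\big(a+k^{-1}\log(\one+tz)\big)<F(a)\qquad\text{for }0<|t|\le t_0 .
\end{equation}
\end{lemma}

\begin{proof}
Define $N(v)=\exp\big(kF(k^{-1}\log v)\big)$ on $(0,\infty)^m$. For either sign of $k$, this function is continuous, nondecreasing and homogeneous of degree one.

Suppose that $N/k$ is convex. Fix $a$, and let $b/k$ be a subgradient of $N/k$ at $v=e^{ka}$. Monotonicity gives $b\ge0$, and homogeneity gives $b\cdot v=N(v)$. So $w_i=b_iv_i/N(v)$ is a probability vector. The inequality $N(v')/k\ge b\cdot v'/k$ at $v'=e^{k(a+u)}$ is then \eqref{eq:support} at temperature $k$. This contradicts $F\notin\A_k$.

Hence $N/k$ exceeds its chord somewhere on a segment, which we parameterize by $t\in[0,1]$. Subtract the chord and add $ct(t-1)$. For small $c>0$, the result has an interior maximum. At that point we obtain $v$, a direction $\zeta$ and a number $\beta$ with
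\[
N(v+t\zeta)/k\le N(v)/k+\beta t-ct^2\qquad\text{for small }|t| .
\]
Put $\theta=k\beta/N(v)$. We have $v+t(\zeta-\theta v)=(1-\theta t)\big(v+\frac{t}{1-\theta t}\zeta\big)$, so homogeneity gives
\[
N\big(v+t(\zeta-\theta v)\big)/k\le N(v)/k-\frac{ct^2}{1-\theta t}.
\]
The map $F\mapsto e^{kF}/k$ is strictly increasing. So \eqref{eq:peak} holds with $a=k^{-1}\log v$ and $z_i=\zeta_i/v_i-\theta$.
\end{proof}

\begin{lemma}\label{lem:generate}
Let $\A$ be a closed family and $k\in\R\setminus\{0\}$. If $\A\not\subseteq\A_k$, then $\A$ contains every mean $M_k(\cdot\,;w)$.
\end{lemma}

\begin{proof}
Take $F\in\A\setminus\A_k$, with $a,z,t_0$ as in Lemma~\ref{lem:peak}. Identify a binary aggregator $H$ with $h(r)=H(r,0)$, so that $H(u)=u_2+h(u_1-u_2)$. Let $\mathcal H$ be the set of binary members of $\A$ with $h(0)=0$. By the Arzel\`a--Ascoli theorem, $\mathcal H$ is compact under locally uniform convergence. The binary means correspond to
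\[
\mu_w(r)=k^{-1}\log\big(1+w(e^{kr}-1)\big),\qquad w\in[0,1].
\]
Fix $R>0$ and define
\[
\psi(w)=\min_{h\in\mathcal H}\ \max_{|r|\le R}\ \{h(r)-\mu_w(r)\}.
\]
This function is continuous, and taking $r=0$ shows that $\psi\ge0$. Also $\psi(0)=\psi(1)=0$, because $\mu_0$ and $\mu_1$ are the coordinate maps.

We claim that $\psi\equiv0$. If not, $\psi$ has a maximum $\psi^*>0$ at some $w\in(0,1)$. Put
\[
w_i=w+\varepsilon z_i,\qquad t(r)=\frac{\varepsilon\,(e^{kr}-1)}{1+w(e^{kr}-1)},
\]
with $\varepsilon>0$ so small that all $w_i\in[0,1]$ and $|t(r)|\le t_0$ on $[-R,R]$. Then
\[
\mu_{w_i}(r)=\mu_w(r)+k^{-1}\log\big(1+t(r)z_i\big).
\]
Since $\psi(w_i)\le\psi^*$, there are $h_i\in\mathcal H$ with $h_i\le\mu_{w_i}+\psi^*$ on $[-R,R]$. The composition
\[
h(r)=F\big(a_1+h_1(r),\dots,a_m+h_m(r)\big)-F(a)
\]
belongs to $\mathcal H$. Because $F$ is an aggregator, for $|r|\le R$ we get
\[
h(r)\le\mu_w(r)+\psi^*+F\big(a+k^{-1}\log(\one+t(r)z)\big)-F(a).
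\]
If $r\ne0$, then $t(r)\ne0$, and \eqref{eq:peak} gives $h(r)-\mu_w(r)<\psi^*$. If $r=0$, then $h(r)-\mu_w(r)=0<\psi^*$. By compactness of $[-R,R]$, it follows that $\psi(w)<\psi^*$. This contradiction proves the claim.

Let $R\to\infty$. By compactness of $\mathcal H$, for every $w$ there is $h_w\in\mathcal H$ with $h_w\le\mu_w$ on $\R$. Now fix $w$ and $b\in\R$. By (M2) there is $w'$ such that
\[
\mu_w(r)=\mu_w(b)+\mu_{w'}(r-b)\ge\mu_w(b)+h_{w'}(r-b),
\]
with equality at $r=b$. So $\mu_w$ is a supremum of members of $\A$, and it lies in $\A$ by (C1). The means of higher arity follow from (M3).
\end{proof}

We now prove the theorem in three steps.

\emph{Step 1: $\bigcap_{k<\kappa}\A_k=\A_\kappa$ for $\kappa\in(-\infty,\infty]$.} The inclusion $\supseteq$ follows from (M1). For the converse, fix $F$ in the intersection and a point $a$. Take finite $k_n\uparrow\kappa$ and weights $w^n$ for which \eqref{eq:support} holds at temperature $k_n$. Along a subsequence, $w^n\to w$. For finite $k<\kappa$ and large $n$,
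\[
F(a+u)-F(a)\ge M_{k_n}(u;w^n)\ge M_k(u;w^n).
\]
Let $n\to\infty$, and then let $k\uparrow\kappa$.

\emph{Step 2: the $\A_\kappa$ are distinct closed families.} Each contains the shifted coordinates and the maximum. For finite $\kappa$, closure under composition follows from (M3) and monotonicity. Closure under limits follows by passing to a convergent sequence of weights. The case $\kappa=\infty$ then follows from Step~1. Every aggregator satisfies $F(a+u)\ge F(a)+\min_iu_i$, which settles $\kappa=-\infty$.

For finite $k$, (M2) shows that $M_k(\cdot\,;w)\in\A_k$. Suppose that $M_k(\cdot\,;(\frac12,\frac12))\in\A_{k'}$ for a finite $k'>k$. Comparing gradients in \eqref{eq:support} at $a=u=0$ forces $w=(\frac12,\frac12)$, which contradicts the strict monotonicity in (M1). Hence, for finite $k$,
\begin{equation}\label{eq:member}
\A_\kappa\text{ contains all the means }M_k\quad\Longleftrightarrow\quad k\ge\kappa .
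\end{equation}
In particular the classes are distinct.

\emph{Step 3: there are no other closed families.} Given a closed family $\A$, let $\kappa$ be the infimum of the real $k$ for which $\A$ contains all the means $M_k$, with $\inf\emptyset=\infty$. Then $\A$ contains all the means $M_\kappa$. This follows from (M1) if $\kappa<\infty$, and from the definition of a closed family if $\kappa=\infty$. Every $F\in\A_\kappa$ is a supremum of functions $u\mapsto F(a)+M_\kappa(u-a;w)$, so $\A_\kappa\subseteq\A$ by (C1). If $\kappa=-\infty$, we are done. Otherwise Lemma~\ref{lem:generate} gives $\A\subseteq\A_k$ for every nonzero real $k<\kappa$. The classes are nested, so Step~1 gives $\A\subseteq\A_\kappa$. \qed

\subsubsection{Proof of Corollary~\ref{cor:equiv} (Collapse or hidden convexity)}\label{pf:equiv}

A gate network computes a single gate of its inputs. If $\kappa(\Phi)=\infty$, this gate has the form $\max_{i\in I}(u_i-c_i)$, which proves the first claim.

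By \eqref{eq:member}, (i) says that all the means $M_\tau$ are gates. This is (ii), since $\CY$ is closed under adding constants. By (C2) it is also equivalent to (iii). Statement (iii) is the case of (iv) in which $\rho$ has finite support. Conversely, $\Phi$ is uniformly continuous, so each function in (iv) is a uniform limit of smoothed layers, and (G1) applies. \qed

\subsubsection{Proof of Theorem~\ref{thm:mtw} (The critical temperature is a curvature)}\label{pf:mtw}

Fix $k\in\R$ and put
\[
\Gamma_{x,\xi}(p)=\xi^\top A(x,p)\xi+k(\xi\cdot p)^2 .
\]
Its second derivative in the direction $\eta$ is $\MTW_{x,p}(\xi,\eta)+2k(\xi\cdot\eta)^2$.

Let $f=M_k(\sigma_1,\dots,\sigma_m;w)$, where the $\sigma_i$ are shifted sections. The gradient of $M_k$ is a probability vector $\lambda$, and its Hessian is $k(\operatorname{diag}\lambda-\lambda\lambda^\top)$. With $p_i=\nabla\sigma_i(x)$, the chain rule gives $\nabla f(x)=\bar p:=\sum_i\lambda_ip_i$. Whenever $\bar p\in P_x$, it also gives
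\begin{equation}\label{eq:jensen}
\xi^\top\big(\nabla^2f(x)-A(x,\bar p)\big)\xi=\sum_i\lambda_i\Gamma_{x,\xi}(p_i)-\Gamma_{x,\xi}(\bar p).
\end{equation}

\emph{Necessity.} Suppose that the means $M_k$ are gates. Take $x\in\operatorname{int}X$, and take $p_1,p_2$ in a ball contained in $P_x$. Choose shifted sections with $\sigma_i(x)=0$ and $\nabla\sigma_i(x)=p_i$, and let $w=(\frac12,\frac12)$. Then $\lambda=w$ at $x$. The GCF $f$ has a supporting section $\Phi(\cdot,y)$ at $x$. The first-order condition gives $\nabla_x\Phi(x,y)=\bar p$, and the second-order condition gives $\nabla^2f(x)\succeq A(x,\bar p)$. By \eqref{eq:jensen}, $\Gamma_{x,\xi}$ is midpoint convex on the ball. So $\MTW+2k(\xi\cdot\eta)^2\ge0$ at interior points $(x,y)$, and hence everywhere by continuity.

\emph{Sufficiency.} Suppose that this inequality holds and that the domains are bi-convex. Then $\Gamma_{x,\xi}$ is convex on $P_x$, and $\nabla f(x)\in P_x$. By \eqref{eq:jensen},
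\[
\nabla^2f(x)\succeq A(x,\nabla f(x))\qquad\text{on }X .
\]
We show that $f$ has a supporting section at each $x_0\in X$. By (G3) and (C2), this proves that $M_k$ is a gate.

Choose $y_0\in Y$ with $\nabla_x\Phi(x_0,y_0)=\nabla f(x_0)$, and let $x_1\in X$. By bi-convexity there is a smooth curve $x(t)$ in $X$, from $x_0$ at $t=0$ to $x_1$ at $t=1$, along which $\nabla_y\Phi(x(t),y_0)$ is affine in $t$. Put $h(t)=f(x(t))-\Phi(x(t),y_0)$, so that $h'(0)=0$.

Fix $t$, and write $x=x(t)$, $p_0=\nabla_x\Phi(x,y_0)$ and $G(p)=\dot x^\top A(x,p)\dot x+p\cdot\ddot x$. For every $y$,
\[
G\big(\nabla_x\Phi(x,y)\big)=\frac{d^2}{dt^2}\Phi(x(t),y).
\]
By the choice of the curve, the gradient in $y$ of the right side vanishes at $y_0$. The mixed Hessian is invertible, so $\nabla G(p_0)=0$. The function $G(p)+k\big(\dot x\cdot(p-p_0)\big)^2$ differs from $\Gamma_{x,\dot x}$ by an affine function. It is therefore convex on $P_x$, and it is minimal at its critical point $p_0$. Hence
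\[
h''\ge G(\nabla f(x))-G(p_0)\ge-k\big(\dot x\cdot(\nabla f(x)-p_0)\big)^2=-k\,(h')^2 .
\]
This says that $e^{kh}h'$ is nondecreasing. So $h'\ge0$ and $h(1)\ge h(0)$, as required.

Together with \eqref{eq:member}, these two implications give the inequality for $\kappa(\Phi)$ and its equality case. If the weak MTW condition fails, no $k$ is admissible. Under the strong condition, restrict to unit vectors $\xi,\eta$. By compactness there is $\delta>0$ such that $\MTW>0$ whenever $|\xi\cdot\eta|\le\delta$. Elsewhere $\MTW/(\xi\cdot\eta)^2$ is bounded, so the infimum is finite. \qed

\subsubsection{Proof of Proposition~\ref{prop:lower} (The shallow layer saturates)}\label{pf:lower}

Condition \eqref{eq:regular} implies
\begin{equation}\label{eq:foc}
\nabla f(x)=\nabla_x\Phi(x,T(x)),\qquad S(x):=\nabla^2f(x)-\nabla_{xx}^2\Phi(x,T(x))\succeq2c_fI .
\end{equation}
This holds in the interior of $X$, and hence on $X$ by continuity. By the implicit function theorem, $T$ is $C^1$ in the interior, with invertible derivative $(\nabla^2_{xy}\Phi)^{-1}S$. So $T$ is bi-Lipschitz on some closed ball $U\subset\operatorname{int}X$.

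Let $g$ have support points $y^1,\dots,y^n$. The set of $x\in U$ with $\min_i|T(x)-y^i|\le t$ has volume at most $Cnt^d$. Therefore $\min_i|T(x)-y^i|\ge cn^{-1/d}$ on at least half of $U$. Almost everywhere, $\nabla g(x)=\nabla_x\Phi(x,y^i)$ for some $i$. The twist then gives $|\nabla f-\nabla g|\ge c'n^{-1/d}$ almost everywhere on that half, which proves the gradient bound.

Let $\delta=\|f-g\|_\infty$, and let $\sigma$ be the shifted section that is active at one such point $x$. Then $f-\sigma\ge-\delta$ on $X$, and $(f-\sigma)(x)\le\delta$. The Hessian of $f-\sigma$ is uniformly bounded, and its gradient at $x$ has norm at least $c'n^{-1/d}$. A step against this gradient, of length a small multiple of $n^{-1/d}$, stays in $X$ and lowers $f-\sigma$ by at least $c''n^{-2/d}$. So $2\delta\ge c''n^{-2/d}$.

The claim about gate networks follows from Corollary~\ref{cor:equiv}. \qed

\subsubsection{Proof of Proposition~\ref{prop:stiff} (The stiffened model is exact)}\label{pf:stiff}

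Fix $y\in Y$. For $x,x'\in X$, write $q=q_y(x)$ and $q'=q_y(x')$. For $|\eta|\le1$, Taylor's formula in $y$ gives
\[
\Delta_\eta(x):=\Phi(x,y+\eta)-\Phi(x,y)=\eta\cdot q_y(x)+R(x,\eta),
\]
where the first two $x$-derivatives of $R$ are $O(|\eta|^2)$ on the convex hull of $X$. We also have $x'-x=Dq_y(x)^{-1}(q'-q)+O(|x'-x|^2)$, and the twist gives $|x'-x|=O(|q'-q|)$. Set $e(x,\eta)=Dq_y(x)^{-\top}\nabla_xR(x,\eta)$. There is then $C_0\ge1$, independent of $x,x',y,\eta$, such that $|q|\le C_0$, $|e(x,\eta)|\le C_0|\eta|^2$ and
\begin{equation}\label{eq:expand}
\Delta_\eta(x')-\Delta_\eta(x)\le\big(\eta+e(x,\eta)\big)\cdot(q'-q)+C_0|\eta|^2|q'-q|^2 .
\end{equation}
Put $K=9C_0$ and $r_0=1/(18C_0^2)$.

Each term of the maximum in \eqref{eq:stiff} has the form $\Phi(\cdot,y)+H\circ q_y$, where
\[
H(q)=Kr^2|q|^2+\LSE^\tau_j(\eta^j\cdot q-p_j).
\]
Fix $x\in X$. We have $|\nabla H(q)|\le18C_0^2r^2+r\le2r$. Since $9C_0r^2\le r$, the continuous map $\eta\mapsto\nabla H(q)-e(x,\eta)$ sends the closed ball of radius $3r$ into itself. Brouwer's theorem gives $\eta$ in this ball with $\eta+e(x,\eta)=\nabla H(q)$. By convexity of log-sum-exp and \eqref{eq:expand},
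\[
H(q')-H(q)\ge\nabla H(q)\cdot(q'-q)+9C_0r^2|q'-q|^2\ge\Delta_\eta(x')-\Delta_\eta(x)
\]
for all $x'\in X$. So the section at $y+\eta\in Y$ supports this term at $x$. Each term is a GCF by (G3), and their maximum is a GCF by (G1). \qed

\subsubsection{Proof of Theorem~\ref{thm:rates} (Optimal rates with two layers)}\label{pf:rates}

Fix an even integer $m>s$. The $m$-jet of a function means its Taylor polynomial of degree $m$ at the origin.

\begin{lemma}\label{lem:gauss}
There is a finite set $\Lambda\subset\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] The $m$-jets of the functions $e^{\nu\cdot\xi}$, for $\nu\in\Lambda$, span the polynomials of degree at most $m$.
\item[(b)] For every $R>0$ there are weights $w^0_\nu>0$ and constants $c,C>0$ such that
\[
D(\xi):=e^{|\xi|^2/2}-\sum_\nu w^0_\nu e^{\nu\cdot\xi}\quad\text{satisfies}\quad c|\xi|^m\le D(\xi)\le C|\xi|^m\quad\text{for }|\xi|\le R .
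\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take the Gaussian quadrature rule with $m+1$ nodes for the standard normal law. Its weights are positive, and it is exact up to degree $2m+1$. For $t\neq0$, the derivative of order $2m+2$ of $z\mapsto e^{tz}$ is positive. So this function lies above its Hermite interpolant of degree $2m+1$ at the nodes, strictly so away from them. The rule therefore strictly underestimates its integral $e^{t^2/2}$.

Let $(\Lambda,\omega)$ be the $d$-fold product rule. Then $D_0(\xi)=e^{|\xi|^2/2}-\sum_\nu\omega_\nu e^{\nu\cdot\xi}$ is positive for $\xi\ne0$, and it is $O(|\xi|^{2m+2})$ near $0$. No nonzero polynomial of degree at most $m$ vanishes on the grid $\Lambda$, which gives (a) by duality.

By (a), some combination $D_1(\xi)=\sum_\nu b_\nu e^{\nu\cdot\xi}$ equals $|\xi|^m+O(|\xi|^{m+1})$. So $D_1\ge|\xi|^m/2$ on a ball $|\xi|\le\rho$. Take $w^0=\omega-tb$, so that $D=D_0+tD_1$. For small $t>0$, the weights are positive and $D>0$ on $\rho\le|\xi|\le R$. This proves (b).
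\end{proof}

Below, constants and limits are uniform in the base point $x_0\in X$. The temperature $\tau$ is large, and $\varepsilon=\tau^{-1/2}$.

\emph{Step 1: one branch.} Let $y_0=T(x_0)$, $q=q_{y_0}$ and $J=\nabla^2_{xy}\Phi(x_0,y_0)$, and let $S=S(x_0)$ be as in \eqref{eq:foc}. Introduce the coordinate $\xi$ and the offsets $\eta_\nu$ by
\[
x=x_0+\varepsilon S^{-1/2}\xi,\qquad\eta_\nu=\varepsilon J^{-1}S^{1/2}\nu\quad(\nu\in\Lambda).
\]
Then $\tau(x-x_0)^\top J\eta_\nu=\nu\cdot\xi$. Let $r$ be the largest $|\eta_\nu|$ over all $\nu$ and $x_0$, so that $r=O(\varepsilon)$. Define
\[
\psi_\nu(x)=\begin{cases}\Phi(x,y_0+\eta_\nu)-\Phi(x,y_0)&\text{for model \eqref{eq:plain},}\\ \eta_\nu\cdot q(x)+Kr^2|q(x)|^2&\text{for model \eqref{eq:stiff}.}\end{cases}
\]
In both cases $\psi_\nu-\eta_\nu\cdot q$ is $O(\varepsilon^2)$ on bounded sets, and so is each of its derivatives. Put
\[
\ell(x)=f(x_0)+\Phi(x,y_0)-\Phi(x_0,y_0),\qquad e_\nu(\xi)=e^{\tau(\psi_\nu(x)-\psi_\nu(x_0))}.
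\]
For positive weights $w$ with sum one, consider the branch
\[
B(x)=\ell(x)+\frac1\tau\log\sum_\nu w_\nu e_\nu(\xi).
\]
It is one term of the outer maximum in the corresponding model, and it has $|\Lambda|$ units. Its parameters are admissible for large $\tau$, because $T(X)$ is a compact subset of $\operatorname{int}Y$.

\emph{Step 2: the far region.} The functions $\psi_\nu$ are $O(\varepsilon)$-Lipschitz on $X$, so $e_\nu(\xi)\le e^{C_1|\xi|}$ for $x\in X$. By \eqref{eq:regular}, $\tau(f-\ell)\ge c_1|\xi|^2$ on $X$. Hence $\tau(f-B)\ge c_1|\xi|^2-C_1|\xi|$, with constants that do not depend on $w$ or $\tau$. Fix $R$ so that
\begin{equation}\label{eq:far}
f(x)-B(x)\ge1/\tau\qquad\text{for }x\in X\text{ with }|\xi|\ge R .
\end{equation}
Take $w^0$ and $D$ from Lemma~\ref{lem:gauss} for this $R$.

\emph{Step 3: the near region.} Let $P$ be the Taylor polynomial of $f$ at $x_0$ of degree $\lceil s\rceil-1\ge2$. Put $E(\xi)=e^{\tau(P(x)-\ell(x))}$. As $\tau\to\infty$, \eqref{eq:foc} and Step~1 give
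\[
E\to e^{|\xi|^2/2},\qquad e_\nu\to e^{\nu\cdot\xi}\qquad\text{in }C^{m+1}(\{|\xi|\le R\}).
\]
The linear map that sends $w$ to the $m$-jet of $\sum_\nu w_\nu e_\nu$ therefore converges. By Lemma~\ref{lem:gauss}(a), its limit is surjective. So we can choose $w=w^0+o(1)$ such that $E-\sum_\nu w_\nu e_\nu$ has the same $m$-jet as $D$. These weights are positive for large $\tau$. They sum to one, as one sees at $\xi=0$.

The function $E-\sum_\nu w_\nu e_\nu-D$ has zero $m$-jet and tends to zero in $C^{m+1}$. It is thus $o(1)|\xi|^{m+1}$ on the ball $|\xi|\le R$. By Lemma~\ref{lem:gauss}(b), $E-\sum_\nu w_\nu e_\nu$ is comparable to $|\xi|^m$ there. Both $E$ and $\sum_\nu w_\nu e_\nu$ are bounded above and away from zero on the ball. So
\[
V(\xi):=\log E-\log\sum_\nu w_\nu e_\nu=\tau\big(P(x)-B(x)\big)
\]
satisfies $c|\xi|^m\le V\le C|\xi|^m$. Moreover $V$ is bounded in $C^{m+1}$ and its derivatives of order less than $m$ vanish at $0$, so $|\nabla V|\le C|\xi|^{m-1}$.

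Now let $h>0$ be small, and choose $\tau$ by $\tau^{m/2-1}=h^{s-m}$. Since $2<s<m$, we have $\tau\to\infty$ and $\tau h^2=h^{2(s-2)/(m-2)}\to0$ as $h\to0$. Write $t=|x-x_0|/h$. Then $\tau^{-1}|\xi|^m$ is comparable to $h^st^m$. Taylor's theorem gives $|f-P|\le C(ht)^s$ and $|\nabla f-\nabla P|\le C(ht)^{s-1}$. For $x\in X$ with $|\xi|\le R$, we conclude that
\begin{align}
h^s\,(c\,t^m-C\,t^s)\ \le\ f(x)-B(x)\ &\le\ Ch^s\,(t^m+t^s),\label{eq:near}\\
|\nabla f(x)-\nabla B(x)|\ &\le\ Ch^{s-1}(t^{m-1}+t^{s-1}).\label{eq:neargrad}
\end{align}

\emph{Step 4: joining the branches.} Let $x_0$ range over an $h$-net of $X$ with $O(h^{-d})$ points, and let $g$ be the maximum of the branches. It is a GCF by Proposition~\ref{prop:stiff} in the stiffened case. In the case \eqref{eq:plain}, it is a GCF by Corollary~\ref{cor:equiv} once $\tau\ge\kappa(\Phi)$.

Since $m>s$, the function $ct^m-Ct^s$ is bounded below on $[0,\infty)$. By \eqref{eq:far} and \eqref{eq:near}, every branch is at most $f+Ch^s$ on $X$. On the other hand, every $x\in X$ has a base point with $t\le1$. For small $h$, this base point has $|\xi|\le R$, because $\tau h^2\to0$. The upper bound in \eqref{eq:near} then gives $g(x)\ge f(x)-Ch^s$. Hence $\|f-g\|_\infty\le Ch^s$.

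Let $x$ be an interior point at which $g$ is differentiable, and let $B$ be a branch that is active at $x$. Then $\nabla g(x)=\nabla B(x)$ and $f(x)-B(x)\le Ch^s$. Since $\tau h^s\to0$, \eqref{eq:far} forces $|\xi|\le R$. The lower bound in \eqref{eq:near} then forces $t\le C$. By \eqref{eq:neargrad}, $|\nabla f(x)-\nabla g(x)|\le Ch^{s-1}$. The same argument applies at almost every boundary point, since $g$ is a maximum of smooth functions on $\R^d$.

The model has $O(h^{-d})$ units. Taking $h$ to be a suitable multiple of $n^{-1/d}$ proves the theorem for large $n$. For the finitely many remaining $n$, take a single section and enlarge $C$. \qed

\end{document}
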